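# Letterwise Uniform Strategies: A Decidability Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study turn-based games on finite arenas with ω-regular objectives, in which a strategy must also satisfy a uniformity property, that is, a constraint on several plays at once. We treat all *letterwise* properties. These forbid given tuples of propositions at the ends of plays of equal length whose observations are related letter by letter, by relations of any arity. They express synchronous imperfect information, non-interference, symmetry and monotonicity. To each such property we attach a finite algebra. We prove that synthesis is decidable if, and only if, this algebra has a Pixley operation and the congruences of each of its subalgebras form a chain. Finite memory then suffices, and for finitely presented properties the criterion is itself decidable. The same criterion settles Church's problem for strategies computed in a prescribed clone on a finite set. We also determine the finite sets of gates for which sequential circuits, with arbitrarily initialized registers, can be synthesized from ω-regular specifications. In particular, this problem is undecidable for monotone and for linear Boolean circuits.

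**Keywords:** game theory, uniform strategies, Church's problem, clones, tree automata

## 1 Introduction

A strategy in a game of infinite duration selects a tree of plays, and a classical winning condition inspects the branches of this tree one at a time. For ω-regular conditions on finite arenas, Büchi and Landweber [BL69] showed how to find a winning strategy when there is one, thereby solving Church's problem [Chu62]. Many requirements, however, compare branches with each other. A player who sees only part of the game must act alike in plays that she cannot tell apart. A symmetric protocol must answer permuted inputs with permuted outputs. A circuit without negations must answer larger inputs with larger outputs.

Maubert and Pinchinat [MP12] proposed to study such requirements in general, under the name of *uniformity properties*, with an arbitrary relation between plays in place of indistinguishability. For rational relations, they solved the synthesis problem when the comparison ranges over all plays of the arena. They left open the *strict* case, where it ranges over the outcomes of the strategy being built, as it does in all three requirements above. That case was later shown undecidable for rational relations and decidable for recognizable ones [MP13, BMP15]. Recognizable relations cannot even compare the lengths of two plays, so the question remains of *which* constraints allow automated synthesis.

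The known answers mostly concern equivalence relations. Incomparable observations lead to undecidability and hierarchical ones do not [PR79, PR90, KV01], a boundary that Finkbeiner and Schewe made exact for distributed architectures through *information forks* [FS05]. Hierarchy also underlies the decidability results for positive epistemic specifications [MW05] and for the linear fragment of universal HyperLTL [FHL+18]. Rotation symmetry is a decidable case of another kind [EF17].

We give a complete answer for relations that compare plays synchronously and letter by letter, and for properties that forbid given tuples of propositions on related plays. Nothing else is assumed about the relations, their number or their arity. As in the algebraic approach to constraint satisfaction [JCG97], we attach to each property a clone of operations. Synthesis turns out to have a single obstruction, which we call a *fork*: an invariant relation in which one coordinate is coupled with two others. Its absence is equivalent to a classical algebraic condition (Theorem 2). We deduce a classification for the positive fragment of the logic of [MP12] over letterwise relations (Corollary 3). We also classify Church's problem for every clone on a finite set, and circuit synthesis for every finite set of gates (Theorem 4). For circuits, the closest earlier result that we know is the undecidability of data-flow synthesis from libraries of stateful components [LV09].

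Both directions require more than the known cases. A fork need not involve any equivalence relation, and the clone may contain nothing but projections. We therefore strengthen the undecidability argument of Pnueli and Rosner [PR90] so that positive instances are won by a mere delay line. Without forks there is in general no fixed hierarchy of players: the hierarchy and its symmetries depend on the letters seen so far. We organize them into one tree, and we reduce constraints of unbounded arity to finite certificates on it.

Section 2 sets up the framework and states the dichotomy. Section 3 applies it to several settings from the literature. Section 4 contains the algebra of forks. Section 5 gives the synthesis procedure, Section 6 the undecidability proof, and Section 7 the proof for clones and circuits. We close with a discussion in Section 8.

## 2 Letterwise uniformity properties

Throughout, $A$ is a finite nonempty set of *observations* and $B$ is a finite set of *propositions*. We write $[k]=\{1,\dots,k\}$ and view $k$-tuples as functions on $[k]$. All relations are nonempty. The *columns* of words $x_1,\dots,x_k\in A^n$ are the $n$ tuples $(x_1[t],\dots,x_k[t])$. These words are *$R$-related*, for $R\subseteq A^k$, if all their columns belong to $R$.

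An *arena* is a structure $\mathcal G=(V,E,v_I,o,\ell)$. Here $(V,E)$ is a finite graph without dead ends, $V=V_1\uplus V_2$ is divided between two players, $v_I$ is the initial position, $o:V\to A$, and $\ell:V\to 2^B$. The players need not alternate. A *play* is an infinite path $\pi=\pi[0]\pi[1]\cdots$ from $v_I$, and we let $\mathrm{obs}_n(\pi)=o(\pi[1])\cdots o(\pi[n])$.

A *strategy* $\sigma$ for Player 1 chooses a next position after every finite play ending in $V_1$. The plays that follow it are its *outcomes*, and they form the set $\mathrm{Out}(\sigma)$. It is *winning* for an objective $W\subseteq V^\omega$ if $\mathrm{Out}(\sigma)\subseteq W$.

### 2.1 Patterns

**Definition 1.** A *pattern* is a pair $(R,b)$ with $R\subseteq A^k$ and $b\in B^k$, for some $k\ge1$. A set of plays *shows* $(R,b)$ if it contains plays $\pi_1,\dots,\pi_k$, not necessarily distinct, such that for some $n\geq 1$ the words $\mathrm{obs}_n(\pi_i)$ are $R$-related and $b_i\in\ell(\pi_i[n])$ for all $i$.

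A *letterwise uniformity property* is a set $F$ of patterns, finite or not. A strategy $\sigma$ is *$F$-uniform* if $\mathrm{Out}(\sigma)$ shows no pattern of $F$.

For fixed $F$, the problem $\mathrm{US}(F)$ asks, given an arena and an ω-regular objective, whether Player 1 has a winning $F$-uniform strategy.

### 2.2 The clone of a property

An operation $f:A^n\to A$, with $n\ge1$, *preserves* $R$ if $(f(x_1),\dots,f(x_k))\in R$ whenever $x_1,\dots,x_k$ are $R$-related. A *clone* is a set of operations that contains the projections and is closed under composition. The operations preserving given relations form a clone, written $\mathrm{Pol}(\cdot)$. The *invariants* of a clone $C$ are the relations preserved by all its members. A *subalgebra* is a unary invariant, and a *congruence* of a subalgebra is an invariant equivalence relation on it.

Some patterns of $F$ may be redundant, so we first pass to a canonical family.

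**Definition 2.** A pattern $(R,b)$ of arity $k$ *entails* a pattern $(R',b')$ of arity $k'$ if there is $h:[k']\to[k]$ such that $b\circ h=b'$ and $r\circ h\in R'$ for all $r\in R$. A pattern is *forbidden* if it entails a member of $F$. A forbidden pattern $(R,b)$ is *critical* if no $(R',b)$ with $R'\supsetneq R$ is forbidden. The clone $C_F$ consists of the operations that preserve the relations of all critical patterns.

Entailment is transitive, and a set of plays that shows a pattern shows all those it entails. Thus the outcomes of an $F$-uniform strategy show no forbidden pattern.

**Lemma 1.** *To define $C_F$, it suffices to use the critical patterns whose tuple of propositions occurs in $F$. Every operation that preserves the relations occurring in $F$ belongs to $C_F$. The converse holds if no proposition occurs twice in $F$.*

*Proof.* Let a critical pattern $(R,b)$ entail $(R',b')\in F$ through $h$, and let $(R'',b')$ be critical with $R'\subseteq R''$. Both $\{r\mid r\circ h\in R'\}$ and $\{r\mid r\circ h\in R''\}$ contain $R$ and form forbidden patterns with $b$, so both equal $R$. Hence an operation that preserves $R'$ or $R''$ preserves $R$. If no proposition occurs twice, a pattern whose tuple occurs in $F$ can entail only the member of $F$ with that tuple, and only through the identity. All members of $F$ are then critical. ∎

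### 2.3 The dichotomy

**Definition 3.** Two distinct coordinates $i,j$ are *coupled* in a relation $R$ if some tuple outside $R$ can be brought into $R$ by changing coordinate $i$ alone, and also by changing coordinate $j$ alone. The relation $R$ is a *fork* if some coordinate is coupled with two others.

**Definition 4.** A clone is *hierarchical* if the congruences of each subalgebra form a chain under inclusion, and the clone contains a *Pixley operation*, that is, a ternary $p$ satisfying
$$p(x,y,y)=p(x,y,x)=p(y,y,x)=x .$$

**Theorem 2.** *For every letterwise uniformity property $F$, the following are equivalent.*

1. *$\mathrm{US}(F)$ is decidable.*
2. *No invariant of $C_F$ is a fork.*
3. *$C_F$ is hierarchical.*

*When they hold, a finite-memory winning $F$-uniform strategy can be computed for every positive instance. For finite $F$, one can decide whether they hold and, if so, obtain the algorithm effectively from $F$.*

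## 3 Frameworks from the literature

We use Theorem 2 freely in this section. Note that a clone containing a hierarchical clone is hierarchical, since it has fewer invariants.

### 3.1 Imperfect information, non-interference and symmetry

Let $\theta$ be an equivalence on $A$. Suppose that each action is recorded by a proposition, at a position that repeats the previous observation. The patterns $(\theta,(p,q))$, for distinct actions $p$ and $q$, say that the strategy is observation-based with synchronous perfect recall. If the propositions record public outputs instead, the same patterns express non-interference. Two incomparable equivalences give a fork, as we shall see in Section 4. Chains of equivalences can be combined with further constraints.

**Example 1.** Let $\theta_0\subset\dots\subset\theta_H$ be equivalences on $A$, where $\theta_0$ is equality and $\theta_H=A^2$. Let $d(x,y)$ be the least $i$ with $x\mathrel{\theta_i}y$, and define
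$$g(x,y,z,w)=\begin{cases}w&\text{if } d(z,w)\le d(x,y),\\ z&\text{otherwise.}\end{cases}$$
This operation preserves all subsets of $A$ and the graphs of all partial bijections that respect $d$. It also preserves $\theta_i$: either $z\mathrel{\theta_i}w$, or the result of the test depends only on $\theta_i$-classes.

The operation $g(x,y,z,x)$ is Pixley. Since $g(x,x,z,w)=z$, a congruence of a subalgebra that contains $(x,y)$ contains every pair of that subalgebra at distance at most $d(x,y)$. So every clone containing $g$ is hierarchical. By Lemma 1, any set of patterns over the relations just listed gives a decidable problem. This covers hierarchical information together with compatible symmetries, including symmetries that apply only while the observations stay in a given subset.

### 3.2 Monotonicity and robustness

Consider a single pattern $(S,(p,q))$ with $p\ne q$ and $S$ reflexive. For a preorder $S$, it expresses that the strategy is monotone. For a relation "differs by at most one unit", it says that close input streams never produce the opposite answers $p$ and $q$. By Lemma 1, Example 1 and Remark 1 below, the problem is decidable exactly when $S$ is an equivalence.

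### 3.3 The modality "for all related plays"

The logic of [MP12] extends LTL with a modality $\mathsf R$. We allow several. Given binary relations $S_1,\dots,S_d$ on $A$, the formula $\mathsf R_i\psi$ holds on $\pi$ at time $n$ if $\psi$ holds at time $n$ on every $\pi'\in\mathrm{Out}(\sigma)$ such that $\mathrm{obs}_n(\pi)$ and $\mathrm{obs}_n(\pi')$ are $S_i$-related. The strategy $\sigma$ is *strictly uniform* for $\varphi$ if all its outcomes satisfy $\varphi$ at time $0$. A formula is *positive* if each $\mathsf R_i$ occurs only under an even number of negations. Here the set of propositions is part of the instance.

**Corollary 3.** *Fix $S_1,\dots,S_d$. The existence of a strictly uniform strategy, given an arena and a positive formula, is decidable if, and only if, $\mathrm{Pol}(S_1,\dots,S_d)$ is hierarchical.*

*Proof.* Let $F$ consist of patterns $(S_i,(p_i,q_i))$ with pairwise distinct propositions. By Lemma 1, $C_F=\mathrm{Pol}(S_1,\dots,S_d)$. The formula $\bigwedge_i\mathbf{XG}(p_i\to\mathsf R_i\neg q_i)$ expresses $F$-uniformity. An ω-regular objective becomes an LTL formula after a product with a deterministic parity automaton. So $\mathrm{US}(F)$ reduces to our problem, which proves "only if".

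Conversely, let $\varphi$ be positive. For each subformula $\chi=\mathsf R_i\psi$, take fresh propositions $p_\chi,q_\chi$. Write $\psi^\flat$ for $\psi$ with its maximal subformulas $\chi'$ of this form replaced by $p_{\chi'}$. Let Player 1 decorate each finite play with fresh propositions. She must avoid the patterns $(S_i,(p_\chi,q_\chi))$, must not put both $p_\chi$ and $q_\chi$ on the initial position, and must ensure
$$\varphi^\flat\wedge\bigwedge_{\chi=\mathsf R_i\psi}\mathbf G(\neg q_\chi\to\psi^\flat).$$
If she succeeds, then by induction and positivity $p_\chi$ implies $\chi$ on outcomes, so $\varphi$ holds. If she has a strictly uniform strategy, she succeeds by putting $p_\chi$ where $\chi$ holds, and $q_\chi$ where $\psi$ fails on some outcome extending the current finite play.

To implement decoration, insert after each move a choice of Player 1 that repeats the observation, and try all decorations of the initial position. The resulting finite set of patterns has a hierarchical clone by Lemma 1, so Theorem 2 applies effectively. ∎

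### 3.4 Church's problem for clones and circuits

A *specification* is an ω-regular set $W\subseteq(A^m\times A^{m'})^\omega$, where the numbers $m,m'\geq1$ of input and output wires are part of the instance. In each round $t=0,1,\dots$ the system receives $m$ letters and answers with $m'$ letters. For a clone $C$, a *$C$-operator* computes each output letter by applying an operation of $C$, which may depend on the round and the wire, to all input letters received so far. It *meets* $W$ if all its behaviours lie in $W$.

Let $\Omega$ be a finite set of operations on $A$, called *gates*. A *circuit over $\Omega$* is a finite network of gates and unit-delay registers in which every cycle crosses a register. Registers have freely chosen initial values, so they also provide the constants.

**Theorem 4.**

1. *For every clone $C$ on $A$, the existence of a $C$-operator meeting a given specification is decidable if, and only if, $C$ is hierarchical.*
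2. *For every finite $\Omega$, the existence of a circuit over $\Omega$ meeting a given specification is decidable if, and only if, $\Omega$ and the constants generate the clone $\mathrm{Pol}(\theta_0,\dots,\theta_H)$ of some chain of equivalences on $A$.*

The proof is in Section 7. Over $A=\{0,1\}$, exactly six clones are decidable. They are obtained by imposing any subset of the conditions "preserves $0$", "preserves $1$" and "is self-dual". Boolean circuit synthesis is decidable exactly when the gates and constants are functionally complete. It is thus undecidable for $\{\wedge,\vee\}$, for $\{\oplus\}$, and for the empty set of gates.

## 4 Forks

Invariants are closed under conjunction and existential quantification. The set $C^{(n)}$ of $n$-ary members of $C$, seen as a relation with coordinate set $A^n$, is an invariant. A binary relation $S$ is *rectangular* if $(a,c),(a',c),(a',c')\in S$ implies $(a,c')\in S$.

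**Proposition 5.** *For a clone $C$, having no fork among its invariants is equivalent to being hierarchical, and to the conjunction of the following conditions.*

- **(H1)** *A tuple belongs to an invariant whenever its restrictions to all sets of at most two coordinates belong to the corresponding projections.*
- **(H2)** *Binary invariants are rectangular.*
- **(H3)** *The congruences of each subalgebra form a chain.*

*Proof.* That (H1) and (H2) amount to the existence of a Pixley operation is classical [Pix63, BP75], and we recall why. Applying $p$ to the three pairs in the definition of rectangularity gives (H2). Moreover $p(x,p(x,y,z),z)$ is a majority operation, and the Baker–Pixley theorem states that a majority operation implies (H1).

Conversely, the Pixley identities prescribe values on some triples. By (H1), applied to a projection of $C^{(3)}$, it suffices to realize the prescribed values on any two of these triples. A projection does so, except possibly for two triples of the forms $(x,y,y)$ and $(y',y',x')$. There the three projections realize $(x,y')$, $(y,y')$ and $(y,x')$, and (H2) gives $(x,x')$.

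Next, each failure of a condition yields a fork.

- Suppose a tuple $\tau\notin R$ violates (H1). Take a minimal set $I$ of coordinates with $\tau|_I\notin\mathrm{pr}_IR$. Then $|I|\ge3$, and any two coordinates are coupled in $\mathrm{pr}_IR$.
- Suppose $S$ contains $(a,c),(a',c),(a',c')$ but not $(a,c')$. The relation $\{(x,y,z)\mid (x,z),(y,z)\in S\}$ contains $(a',a',c')$ and $(a,a',c)$ but not $(a,a',c')$. So coordinate 3 is coupled with 1, and symmetrically with 2.
- Suppose $\theta_1,\theta_2$ are incomparable congruences of a subalgebra, and let $(a,a')\in\theta_2\setminus\theta_1$. The relation $\{(x,y,z)\mid x\mathrel{\theta_1}z,\ y\mathrel{\theta_2}z\}$ contains $(a',a,a')$ and $(a,a,a)$ but not $(a,a,a')$. Again 3 is coupled with 1, and symmetrically with 2.

Finally, assume (H1)–(H3), and suppose that 3 is coupled with 1 and 2 in an invariant $R$. For $j=1,2$, let $\eta_j$ relate $c$ and $c'$ when $(a,c),(a,c')\in\mathrm{pr}_{j,3}R$ for some $a$. By (H2), this is a congruence of $\mathrm{pr}_3R$. Let $r,s\in R$ differ from $\tau\notin R$ only at coordinate 1 and only at coordinate 3, respectively. Then $(r_3,s_3)\in\eta_2$, since $r_2=s_2$. By (H1), the pair $(\tau_1,\tau_3)=(s_1,r_3)$ is not in $\mathrm{pr}_{1,3}R$, so (H2) gives $(r_3,s_3)\notin\eta_1$. Thus $\eta_2\not\subseteq\eta_1$. Symmetrically $\eta_1\not\subseteq\eta_2$, which contradicts (H3). ∎

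**Remark 1.** By (H1) applied to $C^{(n)}$, a hierarchical clone contains every operation that preserves its binary invariants. A reflexive rectangular relation is an equivalence. On $\{0,1\}$, the rectangular relations are equality, disequality and products of subsets. Together with Example 1, this gives the six Boolean clones listed above.

**Remark 2.** For finite $F$, Lemma 1 presents $C_F$ by finitely many computable relations, so each $C_F^{(n)}$ can be listed. A relation with $j$ tuples is an invariant exactly when $C_F^{(j)}$ preserves it. We can therefore search for a Pixley operation and compute all unary and binary invariants. The latter describe the subalgebras, their congruences, and the isomorphisms between their quotients.

## 5 Automated synthesis without forks

**Theorem 6.** *If $C_F$ is hierarchical, then $\mathrm{US}(F)$ is decidable, and a finite-memory solution can be computed for every positive instance.*

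The proof occupies this section, in which $C=C_F$. We build a tree that records what operations of $C$ can see of a play (Section 5.1). We then express uniformity by a labelling of this tree (Section 5.2), and decide whether a suitable labelling exists (Section 5.3).

Infinite trees are regular prefix-closed sets of words. A labelling of such a tree is *regular* if a finite automaton computes it. A set of labellings is *regular* if a parity tree automaton recognizes it or, equivalently, if it is definable in monadic second-order logic (MSO). By Rabin's theorem [Rab72], emptiness of a regular set is decidable, and a regular member of a nonempty one can be computed.

### 5.1 The tree of views

A *factor* is a quotient of a subalgebra of the algebra $(A,C)$. Up to isomorphism, subalgebras and quotients of factors are factors. By (H3), the congruences of a factor form a chain.

**Definition 5.** A *view* of length $n\geq1$ is an isomorphism class of pairs $(Q,w)$, where $Q$ is a factor and the letters of $w\in Q^n$ generate $Q$. Its *size* is $|Q|$.

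The isomorphism between two representatives is unique, so we may write $v=(Q_v,w_v)$. A word $x\in A^n$, taken with the subalgebra it generates, represents a view $\langle x\rangle$. It comes with an embedding $e_x:Q_{\langle x\rangle}\to A$ that maps $w_{\langle x\rangle}$ to $x$.

Views are ordered in two ways. The first is by time. The *predecessor* of a view is obtained by deleting its last letter and passing to the subalgebra generated by the others. The views of length 1 have a common artificial predecessor, the *root*. This defines an infinite tree $T$.

The second is by precision. If $v$ has size at least 2, let $\mu$ be the least congruence of $Q_v$ other than equality. The *cover* of $v$ is $v^+=(Q_v/\mu,\,w_v/\mu)$, with quotient map $\kappa_v$. The *chain* $v,v^+,v^{++},\dots$ lists all quotients of $v$. The chain of the root consists of the root alone. Under covers, the views of length $n$ form a finite tree $L_n$ of height less than $|A|$, whose top is the unique view of length $n$ and size 1.

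Call a letter of $w_v$ *novel* if it is the first one or lies outside the subalgebra generated by the earlier ones. Deleting the other letters gives a view of length at most $|A|$, the *sort* $s(v)$. There are finitely many sorts, and we identify $Q_v$ with $Q_{s(v)}$. The root has a sort of its own.

A successor of a view $v$ amounts to an extension of the algebra $Q_v$ by one distinguished generator, possibly already in $Q_v$, taken up to isomorphism over $Q_v$. We call such an extension a *direction* $d$ and write $vd$ for the successor. The directions at the root are the views of length 1. The available directions depend only on the sort.

**Lemma 7.**

1. *The sort of $vd$ depends only on $s(v)$ and $d$. The sort of $v^+$ and the map $\kappa_v$ depend only on $s(v)$.*
2. *Sizes do not decrease along $T$. The descendants of a view $v$ that have its size are the views $(Q_v,w_vz)$, for $z\in Q_v^*$. They form the* plateau *of $v$, which we identify with $Q_v^*$. The cover of $z$ in the plateau of $v$ is $\kappa_v(z)$ in the plateau of $v^+$.*
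3. *The $j$-th element of the chain of $vd$ is $ud'$ for some $u$ in the chain of $v$. The rank of $u$ in that chain and the direction $d'$ depend only on $s(v)$, $d$ and $j$.*
4. *A finite automaton reading $x$ can compute $e_x$ and the successive directions leading to $\langle x\rangle$.*

*Proof.* A letter that is not novel remains so in every extension and every quotient, and deleting it does not change the subalgebras generated by prefixes. This gives (1). Item (2) follows from the definitions.

For (3), the element in question is $vd$ modulo some congruence of $Q_{vd}$. Its predecessor is $v$ modulo the restriction of this congruence to $Q_v$, or the root if $v$ is the root. Both this restriction and the induced extension depend only on the extension $Q_v\subseteq Q_{vd}$ and on $j$. For (4), the automaton stores the novel letters of $x$. ∎

In particular, $T$ is a regular set of words over directions. A family $(a_v)_{v\in L_n}$, with $a_v\in Q_v$, is *coherent* if $\kappa_v(a_v)=a_{v^+}$ whenever $v^+$ exists. The next lemma is a form of the Chinese remainder theorem.

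**Lemma 8.** *The members of $C^{(n)}$ are exactly the functions $x\mapsto e_x(a_{\langle x\rangle})$, for coherent families $(a_v)_{v\in L_n}$.*

*Proof.* An operation $f\in C^{(n)}$ arises from the family $a_v=f(w_v)$. Conversely, let $g$ arise from a coherent family. By (H1), it suffices to show for all $x,y\in A^n$ that $(g(x),g(y))$ belongs to
$$S=\{(f(x),f(y))\mid f\in C^{(n)}\}.$$
The projections of $S$ are the subalgebras $U$ and $U'$ generated by $x$ and $y$. As $S$ is a rectangular invariant, there are congruences $\alpha,\beta$ and an isomorphism $\phi:U/\alpha\to U'/\beta$ such that $S=\{(a,a')\mid\phi(a/\alpha)=a'/\beta\}$.

Since $S$ contains the columns of $x,y$, the map $\phi$ sends $x/\alpha$ to $y/\beta$. These two quotients therefore represent the same view $u$, which lies in the chains of both $\langle x\rangle$ and $\langle y\rangle$. By coherence, $g(x)/\alpha$ and $g(y)/\beta$ both correspond to $a_u$. Hence $(g(x),g(y))\in S$. ∎

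### 5.2 Certificates of uniformity

A set $X\subseteq A^n\times B$ is *consistent* if there are no $(R,b)\in F$ and $(x_1,b_1),\dots,(x_k,b_k)\in X$ with $x_1,\dots,x_k$ $R$-related. Thus $\sigma$ is $F$-uniform exactly when all the following sets, for $n\ge1$, are consistent:
$$X_n(\sigma)=\{(\mathrm{obs}_n(\pi),b)\mid \pi\in\mathrm{Out}(\sigma),\ b\in\ell(\pi[n])\}.$$

A *diagram* is a finite rooted tree in which each vertex carries the sort $s$ of some view and a set of *marks*. A mark is a pair $(e,b)$, where $e:Q_s\to A$ is an embedding and $b\in B$. The top vertex, and no other, has the sort of size 1. The parent of a vertex of sort $s$ has the sort of $s^+$. A *morphism* of diagrams preserves sorts and parents, and sends each vertex to one that has at least the same marks.

We write $L_n(X)$ for the diagram obtained from $L_n$ by putting the mark $(e_x,b)$ on $\langle x\rangle$, for each $(x,b)\in X$.

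**Lemma 9.** *There is a finite set $\mathcal D$ of diagrams such that, for all $n$ and all $X\subseteq A^n\times B$, the set $X$ is consistent if, and only if, $L_n(X)$ has a morphism to a member of $\mathcal D$.*

*Proof.* By Lemma 7(1), coherent families make sense on any diagram. They exist because the quotient maps are onto. A diagram with at least one mark then defines a pattern, with one coordinate for each vertex $u$ and mark $(e,b)$ of $u$. The proposition at this coordinate is $b$. The relation has one tuple for each coherent family $a$, with value $e(a_u)$ at this coordinate. Call a diagram *safe* if it has no marks or its pattern is not forbidden.

Let $X=\{(x_1,b_1),\dots,(x_k,b_k)\}$ be nonempty, and let $R$ be the set of columns of $x_1,\dots,x_k$. By definition, $X$ is inconsistent exactly when $(R,b)$ is forbidden. By Lemma 8, the pattern of $L_n(X)$ is $(\bar R,b)$, where
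$$\bar R=\{(f(x_1),\dots,f(x_k))\mid f\in C^{(n)}\}$$
is the least invariant containing $R$. Relations of critical patterns are invariants, so $(R,b)$ is forbidden exactly when $(\bar R,b)$ is. Hence $X$ is consistent if, and only if, $L_n(X)$ is safe. This also holds for $X=\emptyset$.

Coherent families pull back along a morphism $\Delta\to\Delta'$. So if $\Delta$ has marks, the pattern of $\Delta'$ entails that of $\Delta$. Consequently, if $\Delta'$ is safe, so is $\Delta$.

Deleting one of two isomorphic sibling subtrees gives a diagram with morphisms to and from the original one. Repeating this, we reach a *reduced* diagram, which has no such siblings. Diagrams have height less than $|A|$ and finitely many possible vertex labels, so there are finitely many reduced ones. Let $\mathcal D$ consist of those that are safe. ∎

A similar use of labelled trees up to homomorphic equivalence appears in the work of Lehtonen and Szendrei on clones preserving a chain of equivalences [LS11].

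Let $\Sigma$ be the disjoint union of the vertex sets of the members of $\mathcal D$. Fix an arena and an objective.

**Definition 6.** A labelling $\lambda:T\to\Sigma$ is a *certificate* if it satisfies the following conditions.

- **(C1)** For every view $v$, the vertex $\lambda(v)$ has the sort of $v$, and its parent is $\lambda(v^+)$ whenever $v^+$ exists.
- **(C2)** Player 1 has a winning strategy $\sigma$ such that $(e_x,b)$ is a mark of $\lambda(\langle x\rangle)$ for all $n$ and all $(x,b)\in X_n(\sigma)$.

By Lemma 9, a winning $F$-uniform strategy exists exactly when a certificate exists. Moreover, for a certificate, every strategy as in (C2) is $F$-uniform. To handle (C2) we use the narrowing construction of Kupferman and Vardi [KV01], in the following form.

**Lemma 10.** *Let $g:S\to S'$ be a map between trees computed by a letter-to-letter Mealy machine, and let $K$ be a regular set of labellings of $S$ by $\Sigma_1\times\Sigma_2$. The set of $\nu:S'\to\Sigma_2$ such that $(\mu,\nu\circ g)\in K$ for some $\mu:S\to\Sigma_1$ is effectively regular.*

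*Proof.* An alternating automaton on $S'$ simulates a nondeterministic automaton for $K$, together with the Mealy machine and an automaton for $S$. The copy in charge of $u\in S$ sits at $g(u)$. It guesses $\mu(u)$ and a transition, and sends one copy for each successor of $u$ in the direction given by the machine. Each node of $S$ is handled by exactly one copy, so the guesses cannot conflict. Alternation can be removed effectively [MS95]. ∎

Apply this lemma to the tree of finite plays. Let $g$ send a finite play to the view of its observation word, using Lemma 7(4), and let $\mu$ encode a strategy. It follows that (C2) defines a regular set of labellings.

Write $\lambda^\uparrow(v)$ for the sequence of labels along the chain of $v$. Condition (C1) can be checked separately at each node of $\lambda^\uparrow$. We can therefore compute a regular set $K$ such that $\lambda$ is a certificate exactly when $\lambda^\uparrow\in K$.

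### 5.3 Elimination of views

The remaining difficulty is that $\lambda^\uparrow$ repeats one label at many distant nodes, an agreement that a tree automaton cannot check in general.

**Proposition 11.** *Given a finite alphabet $\Sigma$ and a regular set $K$, one can decide whether some $\lambda:T\to\Sigma$ satisfies $\lambda^\uparrow\in K$. If so, one can compute a regular such $\lambda$.*

*Proof.* Let $T_N$ consist of the root and the views of size at most $N$. It is closed under predecessors and covers, and $T_{|A|}=T$. We prove the statement for $T_N$, for all $\Sigma$ and $K$, by induction on $N$. For $N=1$ all chains are singletons, and Rabin's theorem applies.

Let $N\ge2$, and let $\mathcal A$ be a nondeterministic parity automaton for $K$. An *entry* is a view of size $N$ whose predecessor lies in $T_{N-1}$. The tree $T_N$ is the disjoint union of $T_{N-1}$ and the plateaux of the entries.

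For a sort $s$ of size $N$ and a state $q$, let $K_{s,q}$ be the set of labellings $\nu$ of $Q_{s^+}^*$ with the following property: for some $\mu:Q_s^*\to\Sigma$, the automaton $\mathcal A$ accepts from $q$ the plateau labelled by
$$z\mapsto\mu(z)\cdot\nu(\kappa_s(z)).$$
This set is regular by Lemma 10.

In $T_N$, a view of size $N$ belongs to no chain but its own. So the plateaux of different entries can be labelled independently. By Lemma 7(2), a labelling $\lambda$ of $T_{N-1}$ extends to a solution on $T_N$ if, and only if, the following holds.

> $(*)$ The automaton $\mathcal A$ has a partial run on $\lambda^\uparrow$ that covers $T_{N-1}$, stops at the entries, and is accepting on all infinite branches. Whenever it reaches an entry $e$ in a state $q$, the restriction of $\lambda^\uparrow$ to the plateau of $e^+$ belongs to $K_{s(e),q}$.

The plateau of $e^+$ may be far from $e$ in the tree, so we record the results of these tests in additional labels. For $u\in T_{N-1}$, let $\xi_\lambda(u)$ be the set of triples $(d,s,q)$ such that $ud$ has the sort of $s^+$ and the restriction of $\lambda^\uparrow$ to the plateau of $ud$ belongs to $K_{s,q}$. The condition $\xi=\xi_\lambda$ is MSO-definable in $(\lambda^\uparrow,\xi)$.

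Now let $e=vd$ be an entry. By Lemma 7(3), $e^+=ud'$ for some $u$ in the chain of $v$, where $d'$ and the rank of $u$ are determined by $s(v)$ and $d$. The result of the test for $e$ can thus be read from $\xi_\lambda^\uparrow(v)$. Hence we can compute a regular set $K'$ such that $(\lambda,\xi)^\uparrow\in K'$ exactly when $\xi=\xi_\lambda$ and $(*)$ holds. This is an equivalent instance on $T_{N-1}$, to which the induction hypothesis applies.

If the answer is positive, we obtain a regular $\lambda$ on $T_{N-1}$ satisfying $(*)$. By Lemma 7(3), a finite automaton reading $v\in T_N$ can run the automaton for $\lambda$ simultaneously on all elements of the chain of $v$ that lie in $T_{N-1}$. The extensions of this fixed $\lambda$ that are solutions therefore form an effectively regular set. It is nonempty, so Rabin's theorem provides a regular member. ∎

We can now finish the proof of Theorem 6. Proposition 11 decides whether a certificate exists and provides a regular one. For this certificate, (C2) describes an ω-regular game of perfect information on a finite arena. A finite-memory winning strategy for it can be computed [BL69].

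The algorithm depends on $F$ only through finitely many data, namely the tables of Lemma 7 and the set $\mathcal D$. It therefore exists for every $F$ with $C_F$ hierarchical. For finite $F$ these data are computable, by Remark 2 and because being forbidden is then decidable. ∎

## 6 Undecidability in the presence of a fork

**Theorem 12.** *If some invariant of $C_F$ is a fork, then $\mathrm{US}(F)$ is undecidable.*

We first prove a gap version for operators (Section 6.1), then transfer it to arenas (Section 6.2).

### 6.1 Delay lines

A *$c$-delay* is an operator with as many output wires as input wires. In each round $t\ge c$ it outputs the input of round $t-c$. Before round $c$ it writes one and the same letter on all wires, either a fixed constant or the very first input letter.

**Proposition 13.** *Let $R$ be a fork. From a Turing machine $M$ one can compute a specification $W_M$ with the following properties. If $M$ halts on the blank tape, then for all large $c$, every $c$-delay meets $W_M$. If $M$ does not halt, then no $\mathrm{Pol}(R)$-operator meets $W_M$.*

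*Proof.* We may assume that $M$ is deterministic and never moves left of its initial cell. Let $\Gamma$ contain the tape symbols, the state–symbol pairs and a separator $\#$. After adding dummy symbols, identify $\Gamma$ with $\{0,1\}^p$. Write $\square$ for the blank and $\iota$ for the initial state scanning a blank. A symbol is *halting* if it carries the halting state.

Let $\delta:\Gamma^3\to\Gamma$ be the usual local update rule, which keeps separators in place and erases a head that runs into one. For $c\ge3$, let $\gamma^c$ be the sequence that starts with $\#\,\iota\,\square^{c-2}\#$ and continues by
$$\gamma^c_u=\delta(\gamma^c_{u-c-1},\gamma^c_{u-c},\gamma^c_{u-c+1})\qquad(u>c).$$
It lists the configurations of $M$ on $c-1$ cells. If $M$ halts, $\gamma^c$ contains a halting symbol for all large $c$. Otherwise it contains one for no $c$.

*A condition on streams.* Consider inputs $x,y\in\{0,1\}^\omega$ and $\gamma\in\Gamma^\omega$, and outputs $x',y',\gamma'$ of the same types. Let $\mathbf 1_i$ be the stream with a single 1, at time $i$. The condition $\Phi$ requires the following for all $i\ge0$ and $t\ge i$.

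1. If $y=\mathbf 1_i$, then $y'_u=1$ for some $u\ge i+3$.
2. If $x=y=\mathbf 1_i$ and $y'_t=1$, then $x'_t=1$.
3. If $x=\mathbf 1_i$, $y=\mathbf 1_{i+1}$ and $x'_t=1$, then $y'_{t+1}=1$.
4. If $y=\mathbf 1_i$ and $y'_t=1$, then $\gamma'_t=\gamma_i$.
5. Suppose $y=\mathbf 1_i$, $y'_t=1$, $\gamma_i\cdots\gamma_t\in\#\,\iota\,\square^+\#$, and $\gamma_u=\delta(\gamma'_{u-1},\gamma'_u,\gamma'_{u+1})$ for all $u>t$. Then $\gamma_u$ is halting for some $u>i$.

This condition is first-order definable, hence ω-regular. We say that the $p+1$ bits of $(x_t,\gamma_t)$ belong to *side 1* and that $y_t$ belongs to *side 2*, and likewise for outputs.

*Coding through the fork.* Let $R\subseteq A^k$, with coordinate 3 coupled with 1 and 2. For $j=1,2$, fix $\tau^j\notin R$ and $r^j,s^j\in R$ such that $r^j$ differs from $\tau^j$ exactly at coordinate $j$, and $s^j$ differs from it exactly at coordinate 3. For $l\in[k]$, put
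$$\mathrm{code}^j_l(0)=(r^j_l,s^j_l),\qquad \mathrm{code}^j_l(1)=(s^j_l,r^j_l).$$
The two letters of such a pair differ exactly when $l\in\{j,3\}$.

Use $m=2(p+2)$ input wires and as many output wires, one pair for each bit. Let $I_l(x,\gamma,y)$ be the input stream that carries each bit of side $j$ through $\mathrm{code}^j_l$. The streams $I_1,\dots,I_k$ are $R$-related. Moreover $I_1$ does not depend on $y$, and $I_2$ does not depend on $(x,\gamma)$, whereas $I_3$ determines all three.

A round is *legal* if each output pair equals the current input pair on the same wires, or its reverse. The specification $W_M$ makes two demands.

- If the input has the form $I_l(x,\gamma,y)$, then some round is legal, and every round after a legal one is legal.
- If the input is $I_3(x,\gamma,y)$, then $\Phi$ holds for the outputs decoded through $\mathrm{code}^1_3$ and $\mathrm{code}^2_3$. A pair that is not a code word is read as 0.

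*Suppose that $M$ halts.* Run a $c$-delay on some $I_l(x,\gamma,y)$. The rounds from $c$ on are legal, and the earlier ones are either all legal or all illegal. On $I_3$, the decoded outputs are the inputs delayed by $c$ and preceded by zeros. So items 1–4 hold if $c\geq3$. The hypothesis of item 5 forces $t=i+c$ and $\gamma_i\gamma_{i+1}\cdots=\gamma^c$. Hence item 5 holds for large $c$.

*Suppose that a $\mathrm{Pol}(R)$-operator meets $W_M$.* Choose $t_0$ such that, for every $l$, a legal round occurs before $t_0$ on the coding $I_l$ of the all-zero streams. Call $(x,\gamma,y)$ *late* if it is zero before $t_0$. For late streams, all rounds from $t_0$ on are legal on every $I_l(x,\gamma,y)$.

Fix late streams, such a round, and an output pair of side $j$. On $I_l$ with $l\notin\{j,3\}$, this pair is $(\tau^j_l,\tau^j_l)$. On $I_j$ it is $\mathrm{code}^j_j(\beta)$ and on $I_3$ it is $\mathrm{code}^j_3(\beta')$, for some bits $\beta,\beta'$. If $\beta\ne\beta'$, one of the two wires carries $s^j_j=\tau^j_j$ on $I_j$ and $r^j_3=\tau^j_3$ on $I_3$. Its $k$ values then form $\tau^j\notin R$, although the operator preserves $R$.

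So $\beta=\beta'$. Hence, for late streams and from time $t_0$ on, the decoded outputs $x',\gamma'$ depend only on $(x,\gamma)$, and $y'$ depends only on $y$.

By item 1, the input $y=\mathbf 1_{t_0}$ gives $y'_{t_0+c}=1$ for some $c\ge3$. Applying items 2 and 3 alternately, we find that $y=\mathbf 1_i$ gives $y'_{i+c}=1$ for all $i\ge t_0$. Item 4 then yields $\gamma'_{i+c}=\gamma_i$ for all late streams and all $i\geq t_0$.

Finally, take $x$ identically zero, $y=\mathbf 1_{t_0}$, and $\gamma$ equal to $t_0$ zeros followed by $\gamma^c$. The hypothesis of item 5 holds with $i=t_0$ and $t=t_0+c$. Thus $\gamma^c$ contains a halting symbol, and $M$ halts. ∎

### 6.2 Audits

The patterns of $F$ constrain propositions, whereas Proposition 13 concerns output letters in $A$. We bridge the gap by letting Player 2 audit the outputs.

*Proof of Theorem 12.* Let $R_0$ be an invariant fork. For each of the finitely many $|R_0|$-ary operations that do not preserve $R_0$, choose a critical pattern whose relation it does not preserve. Let $\mathcal K$ be the resulting finite set. Any operation that violates $R_0$ yields an $|R_0|$-ary one that does, by identifying, permuting and adding arguments. Hence every operation preserving the relations of $\mathcal K$ preserves $R_0$.

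Let $W_M$ be given by Proposition 13 for $R_0$. We build an arena that proceeds in rounds of a fixed length. In each round, Player 2 spells the $m$ input letters as the observations of $m$ consecutive positions. Player 1 then chooses the $m$ output letters, which are stored in the position. Finally, Player 2 either goes on to the next round or starts an audit. A position that does not spell a letter repeats the previous observation. No proposition holds outside audits.

A *question* is a tuple $(R,b,r,j)$, where $(R,b)\in\mathcal K$ has some arity $k$, $r\in A^k\setminus R$, and $j$ is an output wire. To start an audit, Player 2 picks a question and a coordinate $l\in[k]$ such that the letter just output on wire $j$ is $r_l$. The rest of the play is forced. It spells the $l$-th coordinates of all tuples of $R$ in a fixed order, waits, visits one position labelled $\{b_l\}$, and ends in an unlabelled sink.

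We give different questions different audit durations, independent of $l$, and we pad rounds to be longer than all audits. The time at which a proposition holds then determines both the round and the question. A play is winning if it enters an audit or its sequence of inputs and outputs belongs to $W_M$.

Suppose that $M$ halts. Let Player 1 follow a $c$-delay that starts with the first input letter, for large $c$. This strategy is winning. In each round, the letter on each wire is a copy of the observation made at a fixed earlier time.

Assume that outcomes $\pi_1,\dots,\pi_{k'}$ show $(R',b')\in F$. They are all in audits for the same round and the same question $(R,b,r,j)$, say with coordinates $h(1),\dots,h(k')$. Then $b'=b\circ h$. The columns spelled during the audit are the tuples $r'\circ h$, for $r'\in R$. The column at the time copied by wire $j$ is $r\circ h$. All these columns lie in $R'$, so $(R\cup\{r\},b)$ entails $(R',b')$. This contradicts the criticality of $(R,b)$. Hence the strategy is $F$-uniform.

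Conversely, let $\sigma$ be winning and $F$-uniform. Its answers along plays without audits define an operator meeting $W_M$. Suppose that its function for some round and some wire $j$ does not preserve $R$, where $(R,b)\in\mathcal K$. Then some $R$-related input histories $x_1,\dots,x_k$ produce a tuple $r\notin R$ on that wire.

Let $\pi_l$ be the outcome in which Player 2 spells $x_l$ and then asks $(R,b,r,j)$ with coordinate $l$. All columns of observations of these plays lie in $R$, so they show the forbidden pattern $(R,b)$, a contradiction. The operator is therefore a $\mathrm{Pol}(R_0)$-operator, and $M$ halts. ∎

Theorem 2 now follows from Proposition 5, Remark 2, and Theorems 6 and 12.

## 7 Clones and circuits

*Proof of Theorem 4(1).* If $C$ is not hierarchical, then $C\subseteq\mathrm{Pol}(R)$ for some fork $R$. A $c$-delay that starts with the first input letter uses only projections, so it is a $C$-operator. Proposition 13 gives undecidability.

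If $C$ is hierarchical, take $B=A$. Let $F$ consist of the patterns $(S,(a,a'))$ such that $S$ is a binary invariant and $(a,a')\notin S$. By Lemma 1, $C_F$ contains $C$ and is thus hierarchical.

Consider the arena in which, in each round, Player 2 spells the inputs and Player 1 then chooses $m'$ successive positions. Each of these repeats the last observation and carries one output letter as its only proposition. Strategies correspond to operators. A strategy is $F$-uniform exactly when its output functions preserve all binary invariants, that is, by Remark 1, when they belong to $C$. Theorem 6 decides the problem and provides a finite-memory $C$-operator. ∎

*Proof of Theorem 4(2).* Let $C$ be generated by $\Omega$ and the constants. Every circuit over $\Omega$ computes a $C$-operator, and a $c$-delay that starts with a constant is a circuit without gates. So Proposition 13 gives undecidability if $C$ is not hierarchical.

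The binary invariants of $C$ are reflexive. By Remark 1 and Example 1, $C$ is hierarchical exactly when $C=\mathrm{Pol}(\theta_0,\dots,\theta_H)$ for a chain of equivalences, which we may take strictly increasing from equality to $A^2$. In that case, it remains to turn a finite-memory $C$-operator into a circuit.

For $i<H$, the $\theta_i$-classes of the outputs depend only on the $\theta_i$-classes of the inputs. They are therefore computed by a copy $\mathcal M_i$ of the operator's Mealy machine, fed with fixed representatives of the input classes.

Choose $(a_i,a_i')\in\theta_{i+1}\setminus\theta_i$, and store the state of $\mathcal M_i$ in binary using these two letters. A register is read as 1 when its content is $\theta_i$-equivalent to $a_i'$, and unused binary codes stand for a fixed state. Each update function depends only on the $\theta_i$-classes of its arguments and takes its values in one $\theta_{i+1}$-class. So it preserves the whole chain.

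To produce an output letter, choose nested classes for $i=H,\dots,0$, starting from $A$. At level $i<H$, take the class proposed by $\mathcal M_i$ if it lies inside the class already chosen, and a fixed subclass of the latter otherwise. The $\theta_i$-class of the result depends only on the $\theta_i$-classes of the inputs and registers. So this function also belongs to $C$.

All these functions can be built from gates and constants. In an actual run the proposals are always nested, so the circuit computes the given operator. ∎

## 8 Discussion

Among letterwise uniformity properties, the decidable ones admit a common explanation. The quotients of any observation history are linearly ordered, and two histories constrain each other only through their most precise common quotient (Lemma 8). Every other letterwise property can simulate two independently informed processes. Our forks are named after the information forks of [FS05], although the two criteria classify different objects: theirs concerns a communication architecture, and ours a constraint imposed over arbitrary arenas.

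The classification has two limits. First, patterns only forbid combinations of plays and cannot demand that a related outcome exist. Such demands correspond to negative occurrences of $\mathsf R$. With unrestricted knowledge modalities, synthesis is already undecidable for one omniscient and one blind agent [MW05].

Second, the arena may compute observations with finite memory, but the comparison of plays is synchronous and has no memory of its own. Relations given by general transducers, as in [MP12], or by two-tape automata, as in [BD20], are outside our theorem. We have also not determined the exact complexity of the decidable cases. Our procedure removes alternation once for each size of views, and it would be interesting to know how many of these steps a given property really needs.
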